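# Safe Reinforcement Learning That Converges to a Single Optimal Policy at the Optimal Almost Sure Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truncating a stochastic policy to the safe actions enforces hard constraints throughout learning. Suttle et al. (2024) gave an asymptotic stationarity theorem for such policies. We give an on-policy algorithm that is equally safe and whose whole parameter sequence converges almost surely to one global maximizer of the return. Apart from a convex compact parameter set, it needs only bounded rewards, bounded Lipschitz scores and safe action sets of positive measure. After $k$ rollouts, the stationarity gap of the policy in use is almost surely $O((1-\gamma)^{-3/2}\sqrt{\log\log k/k})$, with an asymptotic constant independent of the dimension and of the safe sets. For deterministic dynamics the gap is $o(\sqrt{\log\log k/k})$. We prove that both rates are optimal among on-policy learners.

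## 1 INTRODUCTION

A controller that learns on a physical system must respect safety constraints during training. Suttle et al. (2024) proposed conditioning a stochastic policy on a known set of safe actions, such as one supplied by a control barrier function, and optimizing the conditioned policy directly. Their main result, Theorem 1, asserts that the iterates of the resulting algorithm, Safe-RPG, converge to a stationary point of the discounted return.

That result leaves several questions open. The argument it invokes, from Zhang et al. (2020), shows that gradients tend to zero, which does not make the parameters converge. It gives no rate for the policy currently in use, and a stationary policy may be poor. The argument also requires unbiased gradients, whereas the Monte Carlo score estimate in Safe-RPG is biased. In §4.2 this bias drives the iterates to the worst policy in the class.

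We strengthen the conclusion as follows, while dropping the assumptions on volumes and reachability. Write $\varphi_k=\sqrt{\log\log k/k}$.

- The parameters converge almost surely to a single point, which is globally optimal in the policy class. Maximizers need not be isolated, and no curvature or Łojasiewicz condition is assumed.
- The current policy has stationarity gap $O(\varphi_k)$ almost surely. The dependence on the reward bound, score bound and discount factor is optimal up to a universal constant.
- For deterministic dynamics, the setting of Suttle et al., the gap is $o(\varphi_k)$. No on-policy learner can guarantee a fixed rate of smaller order than $\varphi_k$.

These guarantees require a new algorithm, which includes a global search. Its transient can be exponentially long in the parameter dimension. For analytic policy classes, we show that its restarts eventually stop.

### 1.1 Related Work

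For finding a policy with gradient norm at most $\varepsilon$, the finite-time remark of Suttle et al., read in the squared-norm convention of Zhang et al., gives $O(\varepsilon^{-4})$ rollouts. Variance reduction gives $O(\varepsilon^{-3})$ (Xu et al., 2020; Paczolay et al., 2024). The best exponent we know is the $\widetilde O(\varepsilon^{-2})$ of Montenegro et al. (2026), who reuse trajectories. Their bound concerns a randomly selected iterate, depends on the dimension and assumes importance weights of bounded variance. Applied to truncated policies, these methods need normalizing constants, which can be intractable (Stolz et al., 2025). Papini et al. (2019) bound the regret of a global policy search, but a regret bound does not imply convergence of the parameters.

Descent trajectories of smooth functions need not converge (Absil et al., 2005). Single-limit theorems for stochastic gradients assume isolated critical points or a Łojasiewicz inequality (Tadić, 2015; Benaïm, 2016; Dereich and Kassing, 2021). Weissmann et al. (2024) obtain almost sure last-iterate rates under gradient domination. At a nondegenerate optimum with nonzero noise, well-tuned stochastic approximation has error of exact order $\varphi_k$ (Pelletier, 1998). We attain that order without these geometric assumptions, and improve on it for deterministic systems.

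Several ingredients are borrowed. The random horizon is from Zhang et al. (2020), and importance-weighted surrogates are used by Metelli et al. (2018), among others. We remove normalizers with a randomized geometric series (Lyne et al., 2015; Moka et al., 2019) and with the auxiliary-sample device of Murray et al. (2006). Viewing a rollout as a function of a seed follows Ng and Jordan (2000). Stratifying the seed is classical (Haber, 1966), and Arnold et al. (2022) use a related idea in RL. Space-filling curves are standard in global optimization (Strongin and Sergeyev, 2000). Our path-length estimate is in the spirit of Ekeland (1974), and our lower bound builds on Farrell (1964).

## 2 PROBLEM SETTING

Consider an MDP with Borel state and action spaces $\mathcal X,\mathcal U$ in Euclidean spaces, transition kernel $\mathcal P$, measurable reward $r(x,u)$, discount $\gamma\in(0,1)$ and fixed initial state $x_0$. The dynamics are *deterministic* if every $\mathcal P(\cdot|x,u)$ is a point mass. Let $\mathcal S\ni x_0$ be the safe set.

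**Assumption 1.** For each $x\in\mathcal S$ we know a set $C(x)\subseteq\mathcal U$ of positive Lebesgue measure such that $\mathcal P(\mathcal S|x,u)=1$ for all $u\in C(x)$. The graph of $C$ is measurable.

Let $\pi_\theta(u|x)$, $\theta\in\Theta\subset\mathbb R^d$, be measurable policy densities that we can evaluate, differentiate in $\theta$ and sample from.

**Assumption 2.** The set $\Theta$ is compact and convex, with nonempty interior and diameter $D$. There are known positive constants $U_r,B,L_\Theta$ with $|r|\le U_r$ such that, for $x\in\mathcal S$ and $u\in C(x)$, the density $\pi_\theta(u|x)$ is positive and the score $\nabla\log\pi_\theta(u|x)$ is bounded in norm by $B$ and $L_\Theta$-Lipschitz in $\theta$.

The reward and score conditions are those of Suttle et al. We add convexity of $\Theta$ so that iterates can be kept in it by the Euclidean projection $\Pi$.

The truncated policy and its return are

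$$\pi^C_\theta(u|x)=\frac{\pi_\theta(u|x)\mathbf 1\{u\in C(x)\}}{Z_\theta(x)},\qquad Z_\theta(x)=\int_{C(x)}\pi_\theta(u|x)\,du,\qquad J(\theta)=\mathbb E_{\pi^C_\theta}\sum_{t\ge0}\gamma^tr(x_t,u_t).$$

Put $J^*=\sup_\Theta J$. The *stationarity gap* is

$$g(\theta)=\operatorname{dist}\big(\nabla J(\theta),N_\Theta(\theta)\big),$$

where $N_\Theta$ is the normal cone. At interior points $g=\|\nabla J\|$.

Throughout, $c$ denotes a positive universal constant that may change between occurrences. The constants $c_0,c_1,c_2$ are fixed, sufficiently large and universal.

## 3 THEORETICAL RESULTS

We construct an estimator of the return (§3.1), calibrate the accuracy of its gradient (§3.2), present the algorithm (§3.3) and state its guarantees (§3.4). Proofs are in the supplementary material.

### 3.1 Discounted Return Can Be Estimated Without Normalizers

Set

$$\beta=\sqrt\gamma,\qquad \rho=\frac{1-\beta}{16B},\qquad L=\frac{c_0U_r(B^2+L_\Theta)}{(1-\beta)^3},\qquad G=L\rho.$$

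For an *anchor* $a\in\Theta$, let $K_a=\{\theta\in\Theta:\|\theta-a\|\le\rho\}$ and $w_\theta(x,u)=\pi_\theta(u|x)/\pi_a(u|x)$.

A *rollout at $a$* draws $T$ with $\mathbb P(T=t)=(1-\beta)\beta^t$ and follows $\pi^C_a$ from $x_0$ through $(x_T,u_T)$. At each $x_t$ it also draws an integer $I_t\ge0$ with $\mathbb P(I_t\ge i)=2^{-i}$, and independent actions $v_{t,1},\dots,v_{t,I_t}\sim\pi^C_a(\cdot|x_t)$. These extra actions are not executed. For $\theta\in K_a$ define

$$R_t(\theta)=\sum_{i=0}^{I_t}\prod_{l=1}^i2\big(1-w_\theta(x_t,v_{t,l})\big),\qquad F(\theta)=\frac{\beta^T\,r(x_T,u_T)}{1-\beta}\prod_{t=0}^Tw_\theta(x_t,u_t)R_t(\theta).\tag{1}$$

**Lemma 1.** On $K_a$ we have $|F|\le G\rho$ and $\|\nabla F\|\le G/4$, and $\nabla F$ is $L$-Lipschitz. Moreover,

$$\mathbb EF=J,\qquad \mathbb E\nabla F=\nabla J,\qquad \mathbb E\|\nabla F\|^2\le\frac{cU_r^2B^2}{(1-\gamma)^3}.$$

In particular, $J$ is continuously differentiable and attains $J^*$.

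### 3.2 Policy Gradients

Part of the noise in $\nabla F$ comes from the learner's own random choices. We remove this part asymptotically by stratification.

Each rollout uses a fresh uniform seed $\omega\in[0,1]$. Its binary digits are split into the independent uniform variables needed for all of the learner's draws. We fix a reference $\bar a\in\Theta$ with $\|a-\bar a\|\le\rho$ and sample $\pi^C_a(\cdot|x)$ by rejection. Specifically, we propose $v\sim\pi_{\bar a}(\cdot|x)$ and accept it if $v\in C(x)$ and a fresh uniform variable is at most $\pi_a(v|x)/(2\pi_{\bar a}(v|x))$. This threshold is at most $e^{B\rho}/2<1$, so the sampler is exact.

Divide $[0,1]$ into $j$ equal intervals, called *strata*, and define

$$v_j(\theta)=\mathbb E\big\|\nabla F(\theta)-\mathbb E[\nabla F(\theta)\mid\text{stratum of }\omega]\big\|^2,\qquad \sigma_j(a)^2=\sup_{\theta\in K_a}v_j(\theta).$$

**Lemma 2.** We always have $\sigma_j(a)\le cU_rB(1-\gamma)^{-3/2}$. If the dynamics are deterministic, then for each $\bar a$, $\sigma_j(a)\to0$ uniformly over $a\in K_{\bar a}$.

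The speed of this convergence is unknown, so we estimate $\sigma_j(a)$ from data. Fix $\delta\in(0,1)$ and a sequence $\vartheta_1,\vartheta_2,\dots$ dense in $\Theta$. For integers $p\ge0$ and $j\ge1$, put

$$\lambda=d+\log\frac{8(p+2)^2(j+1)^2}{\delta},\quad m=2\Big\lceil\frac{c_14^j\lambda}{j}\Big\rceil,\quad n=jm,\quad \xi=G\rho2^{-j},\quad \zeta=G\sqrt{\frac d{d+\log j}}.$$

*Epoch $(p,j)$ at anchor $a$* computes three objects.

**Surrogate.** Perform rollouts at $a$ until every stratum contains $m$ seeds. Keep the first $m$ rollouts of each stratum, and let $\hat J$ be the average of their functions $F$.

**Accuracy.** Pair the kept rollouts consecutively within each stratum. Let $\hat v(\theta)$ be $1/n$ times the sum of $\|\nabla F(\theta)-\nabla F'(\theta)\|^2$ over the pairs $(F,F')$. Let $\hat\sigma^2$ be the maximum of $\hat v$ over a $3\rho j^{-1/d}$-net of $K_a$ with at most $j$ points, chosen before the rollouts. Such a net exists by the usual volume bound. Set

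$$\eta=\min\big\{G2^{-j-8},\ (2\hat\sigma+c_2\zeta)\sqrt{\lambda/n}\big\}.\tag{2}$$

**Benchmark.** For $\vartheta\in\{\vartheta_1,\dots,\vartheta_j\}$, let $\tilde J(\vartheta)$ be the average over the kept rollouts of

$$\mathbf 1\{T<\sqrt j\}\,\frac{\beta^T\,r(x_T,u_T)}{1-\beta}\prod_{t=0}^T\frac{w_\vartheta(x_t,u_t)}{w_\vartheta(x_t,\tilde v_t)},\tag{3}$$

where the $\tilde v_t\sim\pi^C_\vartheta(\cdot|x_t)$ are fresh, unexecuted draws. Set

$$\underline J=\max_{i\le j}\tilde J(\vartheta_i)-e_j,\qquad e_j=\frac{U_r}{1-\beta}\Big(\gamma^{\sqrt j}+2^{-j}e^{2BD(\sqrt j+1)}\Big).$$

Note that $e_j\to0$. Call the epoch *good* if it uses at most $2n$ rollouts and

$$\sup_{K_a}\|\nabla\hat J-\nabla J\|\le\eta,\qquad \sup_{K_a}|\hat J-J|\le\xi,\qquad \hat\sigma\le\sigma_j(a)+c_2\zeta,$$

$$\max_{i\le j}J(\vartheta_i)-2e_j\le\underline J\le J^*.$$

**Lemma 3.** Conditionally on the past, epoch $(p,j)$ is good with probability at least $1-\delta(p+2)^{-2}(j+1)^{-2}$.

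### 3.3 Algorithm

Each epoch runs projected gradient ascent on $\hat J$ and accepts the result only if the path is short. If ascent from the anchor fails, the algorithm restarts from a pointer that moves forward along a space-filling curve. In good epochs the pointer cannot pass a global maximizer, so it must converge.

Within an epoch, put

$$s=\frac{\rho}{8j^2},\qquad \nu=\frac\eta L,\qquad h=\tfrac12\sqrt{\nu s}.$$

> **Algorithm 1: Ascend$(z)$.**
>
> 1. Set $z_0=z$. For $i=1,2,\dots$, compute $z_i=\Pi(z_{i-1}+\nabla\hat J(z_{i-1})/L)$. Stop as soon as $\|z_i-z_{i-1}\|\le4\nu$ or the total path length exceeds $s$. Let $y$ be the last point.
> 2. Return $y$ if the path length is at most $s$ and $\hat J(y)\ge\underline J-2\xi$. Otherwise return FAIL.

The optional *strict variant* also requires, before returning $y$, that

$$\hat J(\theta)-\hat J(y)\le\eta(\|\theta-y\|+2s)\quad\text{for all }\theta\text{ in a finite }(\nu s/\rho)\text{-net of }K_a.\tag{4}$$

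Fix a $1$-periodic surjection $\psi:\mathbb R\to\Theta$ with $\|\psi(\tau)-\psi(\tau')\|\le H_\psi|\tau-\tau'|^{1/d}$. One is obtained by traversing a Hilbert curve forward and backward in a cube containing $\Theta$ and applying $\Pi$. After a shift, $\psi(0)$ is any desired initial parameter. Let $N=\lceil(4H_\psi/\rho)^d\rceil$.

> **Algorithm 2: Safe policy gradient with ordered restarts.**
>
> For each phase $p=0,1,\dots$, set $\tau=p/N$ and $a=\bar a=\psi(\tau)$. Then, for $j=1,2,\dots$:
>
> 1. Carry out epoch $(p,j)$ at anchor $a$, and set $y=\text{Ascend}(a)$.
> 2. While $y=\text{FAIL}$:
>    - *Restart:* set $y=\text{Ascend}(\psi(\tau))$.
>    - If this fails, increase $\tau$ by $(h/H_\psi)^d$. If now $\tau\ge(p+1)/N$, begin the next phase.
> 3. Set $a=y$.

### 3.4 Convergence

Let $\theta_k$ be the anchor used for the $k$-th rollout, counting discarded rollouts. Thus $\pi^C_{\theta_k}$ is the policy that actually controls the system.

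**Theorem 1.** Under Assumptions 1 and 2, either variant of Algorithm 2 almost surely visits only states in $\mathcal S$, and almost surely:

1. $\theta_k$ converges to a point $\theta_\infty$ with $J(\theta_\infty)=J^*$.
2. $\displaystyle\limsup_{k\to\infty}\frac{g(\theta_k)}{\varphi_k}\le\frac{c\,U_rB}{(1-\gamma)^{3/2}}$.
3. If the dynamics are deterministic, $g(\theta_k)=o(\varphi_k)$.
4. For the strict variant, $J^*-J(\theta_k)=o(\varphi_k)$.

In addition, with probability at least $1-\delta$, simultaneously for all $\varepsilon\in(0,1)$,

$$\#\{k:g(\theta_k)>\varepsilon G\}\le\frac{cN}{\varepsilon^2}\Big(d+\log\frac N\delta+\log\log\frac3\varepsilon\Big).\tag{5}$$

**Remark 1.** The bound in part 2 involves neither $d$, $D$, $L_\Theta$ nor the sets $C(x)$. The factor $N$ in (5) is in general exponential in $d$, and early phases may use safe policies with poor return. Any finite-time method can be run beforehand without affecting parts 1–4.

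Call the policy class *analytic* if each $a\in\Theta$ has a complex neighborhood to which all the functions $\theta\mapsto\log w_\theta(x,u)$, for $x\in\mathcal S$ and $u\in C(x)$, extend holomorphically with a common bound. Log-linear policies with bounded features are an example. This condition requires no smoothness of the dynamics, reward or safe sets.

**Proposition 1.** If the policy class is analytic and $\Theta$ is a polytope or a ball, then almost surely only finitely many restarts occur. Without test (4), the first $k$ rollouts then require $O(k^{3/2})$ evaluations of single-rollout estimators and their gradients.

## 4 LOWER BOUNDS AND EXAMPLES

We study two explicit systems. The first shows that parts 2 and 3 of Theorem 1 are optimal. The second shows why the score estimate of Safe-RPG must be replaced. In both, $\mathcal U=[-1,2]$, $C(x)=[-1,1]$, and other actions leave the safe set. Let $\operatorname{sg}(u)$ be the sign of $u$ on $[-1,1]$ and zero elsewhere.

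### 4.1 Case study 1: Optimality of the Rates

A learner may use private randomness and reset at any time. It reports $\hat\theta_n$ after $n$ *transitions*. It is *on-policy* if, given the states, actions and rewards so far, each action is distributed as a mixture of the laws $\pi^C_\theta(\cdot|x)$.

Algorithm 2 is on-policy. Its rollouts have i.i.d. lengths with mean $1/(1-\beta)$, so in terms of transitions part 2 of Theorem 1 reads

$$\limsup_n g(\hat\theta_n)/\varphi_n\le cU_rB(1-\gamma)^{-2}.$$

**Theorem 2.** Fix $\gamma\in[1/2,1)$, $U_r,B>0$ and an on-policy learner. Among instances satisfying Assumptions 1 and 2 with $d=1$ and $L_\Theta=B^2$:

1. There is one on which $\limsup_n g(\hat\theta_n)/\varphi_n\ge cU_rB(1-\gamma)^{-2}$ with positive probability.
2. For every positive sequence $b_n=o(\varphi_n)$, there is a deterministic one on which $\limsup_n g(\hat\theta_n)/b_n=\infty$ with positive probability.

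We describe the instances for $B=2$; rescaling $\theta$ gives the general case. Let $H=\lceil1/(1-\gamma)\rceil$ and $\chi=H^{-1/2}$. During steps $0,\dots,H-1$, the policy is $\pi_\theta(u|x)=(1+\theta\operatorname{sg}(u))/3$. The state records the time and the sum $\Sigma$ of the signs played in these steps. From step $H$ on, the policy is uniform.

Step $H$ produces a bit $Y$, and the system enters an absorbing state $(\Sigma,Y)$ with reward

$$\frac{U_r}2\Big(\cos(\chi\Sigma)+\frac{2Y-1}4\sin(\chi\Sigma)\Big)$$

per step. All earlier rewards are zero. In the stochastic version $Y$ is Bernoulli$(q)$. In the deterministic version $Y=\mathbf 1_A(|u_H|)$ for a Borel set $A\subseteq[0,1]$, and $q=\mu(A)$ is its Lebesgue measure. Finally,

$$\alpha(\theta)=(H-1)\arctan(\theta\tan\chi),\qquad\Theta=\{\theta:|\alpha(\theta)|\le\arctan\tfrac14\}.$$

### 4.2 Case study 2: Bias from a Fixed Monte Carlo Sample

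Safe-RPG estimates $\nabla\log Z_\theta(x)$ by $\sum_{l\le M}\nabla\pi_\theta(v_l|x)\big/\sum_{l\le M}\pi_\theta(v_l|x)$, with the $v_l$ uniform on $C(x)$. Fix any $M$. Take $x_{t+1}=u_t$, $\mathcal S=[-1,1]$, $\Theta=[1/4,1/2]$, and

$$\pi_\theta(u|x)=\frac{1+\theta\operatorname{sg}(u)}3,\qquad r(x,u)=8M+1-\operatorname{sg}(u).$$

All the assumptions of Suttle et al. hold, and $J(\theta)=(8M+1-\theta)/(1-\gamma)$ is decreasing.

The true value of $\nabla\log Z_\theta$ is zero. Its estimate is $W/(1+\theta W)$, where $W$ is the mean of $M$ fair signs. The action value is $Q(x,u)=r(x,u)+\gamma J(\theta)$. By the symmetry of $W$, the product of $Q$ and the estimated score has mean

$$-1+J(\theta)\,\theta\,\mathbb E\frac{W^2}{1-\theta^2W^2}\ \ge\ -1+\frac{J(\theta)}{4M}\ \ge\ 1.$$

Project the updates onto $\Theta$, and use steps with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. The update directions are bounded, so $\Delta_k=1/2-\theta_k\ge0$ satisfies

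$$\mathbb E[\Delta_{k+1}^2\mid\text{past}]\le\Delta_k^2-2\alpha_k\Delta_k+O(\alpha_k^2).$$

By supermartingale convergence, $\Delta_k$ converges and $\sum\alpha_k\Delta_k<\infty$ almost surely. Hence $\theta_k\to1/2$. This is the worst parameter, and $g(1/2)=1/(1-\gamma)$.

## 5 CONCLUSION

Truncated policies can be trained on-policy, under hard safety constraints, so that they converge to one optimal policy at the best possible almost sure rate of stationarity. Degenerate maxima do not slow this rate, and deterministic dynamics improve it. Open directions include finding the exact constant for stochastic dynamics and learning the safe action sets while retaining these guarantees.

# Supplementary Material

## A Proofs

The cited results (B1)–(B3) are stated in Appendix B.

### Proof of Lemma 1

*Bounds.* Put $\kappa=B\rho\le1/16$, $B'=B^2+L_\Theta$ and $V_t=w_\theta(x_t,u_t)R_t(\theta)$. On $K_a$ we have $|\log w_\theta|\le\kappa$. Hence $|w_\theta-1|\le3\kappa/2$ and $\|\nabla w_\theta\|\le2B$, and $\nabla w_\theta$ is $2B'$-Lipschitz.

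Each factor $2(1-w_\theta)$ has modulus at most $3\kappa<1/4$. The gradient of a product of $i$ such factors is therefore bounded by $ci4^{-i}B$ and is $ci^24^{-i}B'$-Lipschitz. Summing over $i$ gives $|R_t-1|\le4\kappa$, and then

$$|V_t-1|\le6\kappa,\qquad\|\nabla V_t\|\le cB,\qquad\operatorname{Lip}(\nabla V_t)\le cB'.$$

Since $\beta\le e^{-(1-\beta)}$ and $\kappa=(1-\beta)/16$,

$$\beta^Te^{6\kappa(T+1)}\le2e^{-(1-\beta)T/2}.\tag{6}$$

For $i=1,2$ we have $(T+1)^ie^{-(1-\beta)T/2}\le c(1-\beta)^{-i}$. The product rule now gives

$$|F|\le\frac{2U_r}{1-\beta},\qquad\|\nabla F\|\le\frac{cU_rB}{(1-\beta)^2},\qquad\operatorname{Lip}(\nabla F)\le\frac{cU_rB'}{(1-\beta)^3}.$$

These imply the stated bounds when $c_0$ is large.

*Unbiasedness.* For $v\sim\pi^C_a(\cdot|x)$ we have $\mathbb Ew_\theta(x,v)=Z_\theta(x)/Z_a(x)$. Given the executed trajectory, the $R_t$ are independent, with means

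$$\sum_{i\ge0}\Big(1-\frac{Z_\theta(x_t)}{Z_a(x_t)}\Big)^i=\frac{Z_a(x_t)}{Z_\theta(x_t)}.$$

The conditional mean of $\prod_tV_t$ is thus the likelihood ratio $\prod_t\pi^C_\theta(u_t|x_t)/\pi^C_a(u_t|x_t)$. Summing over $T$ gives

$$\mathbb EF(\theta)=\sum_t\beta^{2t}\,\mathbb E_{\pi^C_\theta}r(x_t,u_t)=J(\theta).$$

The bounds above justify differentiating under the expectation.

*Second moment.* Condition on $T$. Let $\mathbb E_t$ denote expectation given also $x_t$ and all draws at earlier steps. We have $\mathbb E_tV_t=1$ for every $\theta\in K_a$, so $\mathbb E_t\nabla V_t=0$. Thus $X_t=\nabla V_t/V_t$ satisfies

$$\|X_t\|\le cB,\qquad\|\mathbb E_tX_t\|=\|\mathbb E_t[(V_t^{-1}-1)\nabla V_t]\|\le c\kappa B.$$

Orthogonality of martingale differences gives

$$\mathbb E\Big[\big\|\textstyle\sum_{t\le T}X_t\big\|^2\ \Big|\ T\Big]\le cB^2\big(T+1+\kappa^2(T+1)^2\big).$$

By (6), $\|\nabla F\|\le2U_r(1-\beta)^{-1}e^{-(1-\beta)T/2}\|\sum_{t\le T}X_t\|$. Hence $\mathbb E[\|\nabla F\|^2\mid T]\le cU_r^2B^2(1-\beta)^{-3}$. Finally, $1-\beta\ge(1-\gamma)/2$. ∎

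### Proof of Lemma 2

The first claim follows from $v_j\le\mathbb E\|\nabla F\|^2$.

For deterministic dynamics and fixed $\bar a$, the gradient $\nabla F(\theta)$ is a bounded measurable function $\Gamma_{a,\theta}(\omega)$ of the seed. Fix $(a,\theta)$. For almost every $\omega$, the rollout performs finitely many acceptance tests, and no uniform variable equals its threshold. The proposal mechanism does not involve $a$, and each threshold is continuous in $a$.

By induction over these tests, every $a'$ close enough to $a$ produces exactly the same states, actions and auxiliary actions from this seed. With those fixed, the gradient of (1) is continuous in $(a,\theta)$. By bounded convergence, $(a,\theta)\mapsto\Gamma_{a,\theta}$ is continuous into $L^2([0,1];\mathbb R^d)$.

The set $\{(a,\theta):a\in K_{\bar a},\ \theta\in K_a\}$ is compact, so its image is compact. Let $P_j$ average over the $j$ strata. These operators are contractions on $L^2$, and they converge strongly to the identity because continuous functions are dense. They therefore converge uniformly on compact sets. Since $v_j(\theta)=\|\Gamma_{a,\theta}-P_j\Gamma_{a,\theta}\|_{L^2}^2$, the claim follows. ∎

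### Proof of Lemma 3

The kept rollouts are independent, and each has the law of a rollout conditioned on its stratum. Strata are equally likely, so $\mathbb E\hat J=J$, $\mathbb E\nabla\hat J=\nabla J$ and $\mathbb E\hat v=v_j$. We will use

$$2c_14^j\lambda\le n\le4c_14^j\lambda,\qquad j\le e^\lambda,\qquad \zeta/G\ge\max\{\sqrt{d/\lambda},\,j^{-1/d}\}\ge1/j.\tag{7}$$

*Number of rollouts.* Among $2n$ seeds, a given stratum receives fewer than $m$ with probability at most $e^{-m/4}$, by Chernoff's bound. The union over the strata has probability at most $e^{-\lambda}$.

*Uniform errors.* Consider the process $\langle e,\nabla\hat J(\theta)-\nabla J(\theta)\rangle$, indexed by $((\theta-a)/\rho,e)$ with $\theta\in K_a$ and $\|e\|\le1$. It averages $n$ independent centered terms, each bounded by $G$ and $cG$-Lipschitz in the index. Hoeffding's inequality and (B1) bound its expected supremum by $cG\sqrt{d/n}$. By continuity we may restrict to a countable dense set of indices and apply (B2). With probability at least $1-e^{-\lambda}$,

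$$\sup_{K_a}\|\nabla\hat J-\nabla J\|\le\sigma_j(a)\sqrt{\frac{2\lambda}n}+cG\sqrt{\frac dn}+cG\frac\lambda n\le\big(\sqrt2\,\sigma_j(a)+c\zeta\big)\sqrt{\frac\lambda n}.\tag{8}$$

The same argument applied to $F$ gives $\sup_{K_a}|\hat J-J|\le cG\rho\sqrt{\lambda/n}\le\xi$ with probability at least $1-e^{-\lambda}$, for large $c_1$.

*Variance estimate.* By Hoeffding's inequality, $|\hat v-v_j|\le cG^2\sqrt{\lambda/n}$ at all net points, except with probability $2je^{-2\lambda}\le2e^{-\lambda}$. The function $\sqrt{v_j}$ is $L$-Lipschitz. Thus

$$|\hat\sigma-\sigma_j(a)|\le cG(2^{-j/2}+j^{-1/d})\le c\zeta.$$

For large $c_2$, this proves the bound on $\hat\sigma$ and shows that (8) is at most the second entry in (2). Since $\sigma_j(a)$ and $\zeta$ are at most $G$, (8) is at most the first entry for large $c_1$.

*Benchmark.* For $\tilde v\sim\pi^C_\vartheta(\cdot|x)$ we have $\mathbb E[1/w_\vartheta(x,\tilde v)]=Z_a(x)/Z_\vartheta(x)$. As in Lemma 1, $\mathbb E\tilde J(\vartheta)$ is the return restricted to times $t<\sqrt j$. Its bias is at most $U_r\gamma^{\sqrt j}/(1-\gamma)$.

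Each term (3) is bounded by $U_re^{2BD(\sqrt j+1)}/(1-\beta)$. Hoeffding's inequality therefore gives $|\tilde J(\vartheta_i)-J(\vartheta_i)|\le e_j$ for all $i\le j$, except with probability $2je^{-2\lambda}\le2e^{-\lambda}$. This yields both bounds on $\underline J$.

The failure probabilities sum to at most $7e^{-\lambda}\le\delta(p+2)^{-2}(j+1)^{-2}$. ∎

### Behavior of Algorithm 1

**Lemma 4.** Let $z\in\Theta$ and $\|z-a\|\le\rho/2$. Then Ascend$(z)$ stays in $K_a$ and takes at most $1+s/(4\nu)$ steps. In a good epoch, for either variant:

- (a) If it returns $y$, then $g(y)\le9\eta$ and $J(y)\ge\underline J-3\xi$.
- (b) It succeeds if $z$ is within distance $h$ of a global maximizer.
- (c) It succeeds if $J^*-J(z)\le\eta s/2$.

*Proof.* Each step has length at most $G/(4L)=\rho/4$, so the path stays within $\rho/2+s+\rho/4<\rho$ of $a$. Every step but the last is longer than $4\nu$, which bounds the number of steps. By (2) and $j^22^{-j}\le9/8$,

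$$\nu\le s/25,\qquad h\le s/10,\qquad Lh^2=\eta s/4,\qquad\eta s\le\xi.$$

A projected gradient step of length $\ell$ increases $\hat J$ by at least $L\ell^2/2$. This is at least $2\eta\ell$ when $\ell>4\nu$, and it is always at least $2\eta(\ell-\nu)$. So $\hat J$ is nondecreasing along the path. If $\Lambda_i$ is the path length from $z_i$ to the last point $y$, then

$$\hat J(y)-\hat J(z_i)\ge2\eta(\Lambda_i-\nu).\tag{9}$$

In a good epoch, convexity of $K_a$ gives

$$|(\hat J-J)(\theta)-(\hat J-J)(\theta')|\le\eta\|\theta-\theta'\|\qquad(\theta,\theta'\in K_a).\tag{10}$$

(a) Let $y'$ precede $y$ on the path. The projection property gives $\nabla\hat J(y')-L(y-y')\in N_\Theta(y)$. Hence $g(y)\le\eta+2L\|y-y'\|\le9\eta$. The value bound follows from the acceptance test and $|\hat J-J|\le\xi$.

(b) Let $\theta^*$ be the maximizer. It lies in $K_a$ and satisfies $\theta^*=\Pi(\theta^*+\nabla J(\theta^*)/L)$. Since $\Pi$ is nonexpansive,

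$$\|z_1-\theta^*\|\le2h+\nu,\qquad\|z_1-z\|\le3h+\nu.$$

The point $z_1$ maximizes $\hat J(z)+\langle\nabla\hat J(z),\theta-z\rangle-\frac L2\|\theta-z\|^2$ over $\Theta$. On $K_a$ this function lies between $\hat J(\theta)-L\|\theta-z\|^2$ and $\hat J(\theta)$. Therefore

$$\hat J(y)\ge\hat J(z_1)\ge\hat J(\theta^*)-\eta s/4.\tag{11}$$

By (10) and maximality, $\hat J(\theta)\le\hat J(\theta^*)+\eta\|\theta-\theta^*\|$ on $K_a$. Taking $\theta=y$ and using (9) and (11), we obtain

$$2\eta(\Lambda_1-\nu)\le\eta(\Lambda_1+2h+\nu)+\eta s/4.$$

Thus $\Lambda_0\le s/4+5h+4\nu<s$, so the length test passes. The value test passes because $\hat J(y)\ge J^*-\xi-\eta s/4\ge\underline J-2\xi$. Test (4) passes because

$$\hat J(\theta)-\hat J(y)\le\eta\|\theta-\theta^*\|+\eta s/4\le\eta(\|\theta-y\|+s+h+s/4).$$

(c) By (10), $\hat J(\theta)-\hat J(z)\le\eta s/2+\eta\|\theta-z\|$ on $K_a$. Taking $\theta=y$ and using (9) gives $\Lambda_0\le s/2+2\nu<s$. Since $\hat J(y)\ge\hat J(z)$, the same inequality gives (4). Finally, $\hat J(y)\ge J^*-\eta s/2-\xi\ge\underline J-2\xi$. ∎

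### Proof of Theorem 1

Every executed action lies in $C(x)$, so safety follows by induction from Assumption 1.

*Step 1: Lemma 4 applies to every call.* Let $\mathcal I_p=[p/N,(p+1)/N)$. The set $\psi(\mathcal I_p)$ has diameter at most $\rho/4$. In epoch $j$, a successful run ends within $s_j=\rho/(8j^2)$ of its start, and $\sum_js_j<\rho/4$. Every anchor in phase $p$ is thus within $\rho/4$ of $\psi(\mathcal I_p)$, and hence within $\rho/2$ of each of its points. These points include $\bar a$ and all restart points of the phase.

*Step 2: some phase never ends.* The failure probabilities in Lemma 3 sum over all $(p,j)$ to less than $\delta$. So almost surely only finitely many epochs are bad, and with probability at least $1-\delta$ none is.

Suppose $\mathcal I_p$ contains a point $\tau^*$ with $J(\psi(\tau^*))=J^*$, and all epochs of phase $p$ are good. Initially $\tau\le\tau^*$. If a restart fails, Lemma 4(b) gives $\|\psi(\tau)-\psi(\tau^*)\|>h$, and hence $\tau^*-\tau>(h/H_\psi)^d$. The update therefore preserves $\tau\le\tau^*$, and the phase never ends.

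Among any $N$ consecutive intervals $\mathcal I_p$, one contains such a $\tau^*$. Thus there is almost surely a final phase. If all epochs are good, there are at most $N$ phases.

Each epoch terminates, because $h>0$. From now on, subscripts $j$ refer to epochs of the final phase, and $a_j$ is the anchor of epoch $j$.

*Step 3: convergence.* In the final phase the pointer is nondecreasing and bounded, so it has a limit $\tau_\infty$. If only finitely many epochs use a restart, then $\|a_{j+1}-a_j\|\le s_j$ for large $j$, and $(a_j)$ is Cauchy.

Otherwise, let $i(j)\le j$ be the latest epoch with a restart, and let $\tau_{i(j)}$ be the pointer at its end. Then $i(j)\to\infty$ and

$$\|a_{j+1}-\psi(\tau_{i(j)})\|\le\sum_{l\ge i(j)}s_l\to0,$$

so $a_j\to\psi(\tau_\infty)$. In either case call the limit $\theta_\infty$. For large $j$, Lemma 4(a) gives

$$J(a_{j+1})\ge\max_{i\le j}J(\vartheta_i)-2e_j-3\xi_j.$$

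The right side tends to $J^*$, which proves part 1.

*Step 4: rates.* Let rollout $k$ belong to epoch $j+1$, with $j$ large. Good epochs use at most $2n$ rollouts, so (7) gives $4^j\le n_j\le k\le cn_j$. Also $\lambda_j\le3\log j\le3\log\log k$. Hence $\sqrt{\lambda_j/n_j}\le c\varphi_k$. Lemma 4(a), definition (2) and the bound on $\hat\sigma$ yield

$$g(\theta_k)\le9\eta_j\le c\big(\sigma_j(a_j)+\zeta_j\big)\varphi_k.$$

Since $\zeta_j\to0$ and $\bar a$ is fixed during the phase, Lemma 2 proves parts 2 and 3.

For part 4, we have $\theta_\infty\in K_{a_j}$ for large $j$. Choose a point $\theta$ of the net in (4) within $\nu_js_j/\rho$ of $\theta_\infty$. Since $\|\nabla J\|\le G$, we have $J^*-J(\theta)\le\eta_js_j$. By (4) and (10),

$$J^*-J(a_{j+1})\le\eta_j\big(2\|\theta-a_{j+1}\|+3s_j\big)=o(\eta_j)=o(\varphi_k).$$

*Step 5: the finite-time bound.* Suppose all epochs are good, and let $j_\varepsilon=\lceil\log_2(1/\varepsilon)\rceil$. By Lemma 4(a) and (2), in every phase all anchors used after epoch $j_\varepsilon$ have $g\le\varepsilon G$. There are at most $N$ phases. By (7), the first $j_\varepsilon$ epochs of each use at most

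$$c\,4^{j_\varepsilon}\big(d+\log(N/\delta)+\log(j_\varepsilon+1)\big)$$

rollouts. This proves (5). ∎

### Proof of Proposition 1

Since $\log w_a=0$, the Schwarz lemma gives a complex ball around $a$ on which $|\log w_\theta|\le\kappa$ uniformly. There $F$ is holomorphic, and the proof of Lemma 1 still gives $|F|\le2U_r/(1-\beta)$. Its expectation is therefore a holomorphic extension of $J$ near $a$.

By (B3) and Lemma 4(a), there is $b>1$ such that, in the final phase,

$$J^*-J(a_j)=O\big(g(a_j)^b\big)=O(2^{-bj}).$$

By (2) and (7), $\eta_js_j\ge cG\rho2^{-j}/j^3$. Lemma 4(c) thus applies to $z=a_j$ for all large $j$, and restarts stop.

Each later epoch takes at most $1+s_j/(4\nu_j)=O(2^j)$ ascent steps. It also makes $O(j)$ passes through the kept rollouts to compute $\hat\sigma$ and $\underline J$. The total through epoch $j$ is $O(2^jn_j)=O(k^{3/2})$ evaluations. ∎

### Proof of Theorem 2

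We first prove a version of the bound of Farrell (1964).

**Lemma 5.** Let $\hat q_m$ depend on the first $m$ terms of an i.i.d. Bernoulli$(q)$ sequence and on independent randomness. There is no nondegenerate interval $\mathcal I\subseteq[1/4,3/4]$ and integer $m_0\ge3$ such that

$$\mathbb P_q\big(|\hat q_m-q|\le\varphi_m/20\text{ for all }m\ge m_0\big)\ge0.9\tag{12}$$

for every $q\in\mathcal I$.

*Proof.* Suppose otherwise, and take $q_0$ in the interior of $\mathcal I$. Let $\varsigma$ be the first $m\ge m_0$ with $|\hat q_m-q_0|>\varphi_m/20$. Then $\mathbb P_{q_0}(\varsigma<\infty)\le0.1$.

Put $m_i=2^{i^2}$ and $q_i=q_0+\sqrt{\log i/(12m_i)}$. For large $i$ we have $q_i\in\mathcal I$ and $q_i-q_0>\varphi_{m_i}/10$, so $\mathbb P_{q_i}(\varsigma\le m_i)\ge0.9$.

The relative entropy of $m$ samples under $q_i$ with respect to $q_0$ is at most $6m(q_i-q_0)^2$. For $m=m_{i-1}$ this tends to zero, so Pinsker's inequality gives $\mathbb P_{q_i}(\varsigma\le m_{i-1})\le0.2$ for large $i$. Thus $E_i=\{m_{i-1}<\varsigma\le m_i\}$ has $\mathbb P_{q_i}(E_i)\ge0.7$. Data processing at $m=m_i$ gives

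$$\tfrac12\log i\ \ge\ 0.7\log\frac1{\mathbb P_{q_0}(E_i)}-\log2.$$

Hence $\mathbb P_{q_0}(E_i)\ge c\,i^{-5/7}$. These probabilities have infinite sum, but the $E_i$ are disjoint. ∎

*Reduction to estimating $q$.* For the instances of §4.1,

$$\alpha(\tfrac12)\ge\arctan\frac{H-1}{2\sqrt H}>\arctan\tfrac14.$$

So $\Theta\subset[-1/2,1/2]$, and the score is bounded by $2$ and $4$-Lipschitz. Let $\Phi(\theta)=\mathbb Ee^{\mathrm i\chi\Sigma}=(\cos\chi+\mathrm i\theta\sin\chi)^H$. Then

$$J(\theta)=\frac{U_r\gamma^{H+1}}{2(1-\gamma)}\Big(\operatorname{Re}\Phi(\theta)+\frac{2q-1}4\operatorname{Im}\Phi(\theta)\Big).$$

We have $\Phi'=\mathrm i|\Phi'|e^{\mathrm i\alpha}$ and $|\Phi'|\ge H\sin\chi\,(\cos\chi)^H\ge\sqrt H/4$. Writing $q(\theta)=\frac12+2\tan\alpha(\theta)$,

$$J'(\theta)=\frac{U_r\gamma^{H+1}}{4(1-\gamma)}\,|\Phi'(\theta)|\cos\alpha(\theta)\,\big(q-q(\theta)\big).$$

At the left and right endpoints of $\Theta$, $q(\theta)$ equals $0$ and $1$ respectively. So $J'$ never points outward, and $g=|J'|$. Since $\gamma^{H+1}\ge1/16$, rescaling to general $B$ gives

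$$g(\theta)\ge cU_rB(1-\gamma)^{-3/2}\,|q-q(\theta)|.\tag{13}$$

Set $\hat q_m=q(\hat\theta_{mH})$. The first $mH$ transitions reveal at most $m$ bits $Y$.

*Part 1.* Suppose that for every $q\in[1/4,3/4]$ we have $\limsup_m|\hat q_m-q|/\varphi_m<1/20$ almost surely. Then the sets of $q$ satisfying (12), indexed by $m_0$, cover that interval.

Each of these sets is closed. Indeed, the law of finitely many estimates is continuous in $q$ in total variation. So (12) passes to a limit point if we restrict it to finitely many $m$ and enlarge the tolerances by $\epsilon>0$. We then let $\epsilon\downarrow0$ and let the range of $m$ grow.

By Baire's theorem, one of the sets contains an interval, contradicting Lemma 5. Thus for some $q$ the limit superior is at least $1/20$ with positive probability. Part 1 follows from (13) and $\varphi_m/\varphi_{mH}\to\sqrt H$.

*Part 2.* Suppose $g(\hat\theta_n)=O(b_n)$ almost surely for every $A$. The Borel subsets of $[0,1]$, modulo null sets, form a complete metric space under $\mu(A\triangle A')$.

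For an on-policy learner, each value $|u_H|$ is conditionally uniform on $[0,1]$. Runs under $A$ and $A'$ with the same private randomness therefore agree through $mH$ transitions, except with probability at most $m\,\mu(A\triangle A')$. As in part 1, the sets

$$\mathcal F_M=\big\{A:\ \mathbb P_A\big(|\hat q_m-\mu(A)|\le Mb_{mH}\text{ for all }m\big)\ge0.9\big\},\qquad M=1,2,\dots,$$

are closed. By (13) they cover the space. Baire's theorem gives $M$, $A_0$ and $\iota\in(0,1)$ such that $\mathcal F_M$ contains every set agreeing with $A_0$ outside $[0,\iota)$.

Fix $q\in[1/4,3/4]$. Divide $[0,\iota)$ into $Q$ equal pieces. Form a random set $A$ by including each piece independently with probability $q$ and following $A_0$ elsewhere. Every realization belongs to $\mathcal F_M$. As $Q\to\infty$,

$$\mu(A)\to\mu(A_0\setminus[0,\iota))+\iota q\quad\text{in probability.}$$

Compare this with the environment that returns a fresh Bernoulli$(q)$ bit whenever $|u_H|<\iota$ and otherwise follows $A_0$. The two runs can be coupled to agree until some piece is visited twice. Within the first $m$ bits, this happens with probability at most $m^2/Q$.

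Put $\tilde q_m=(\hat q_m-\mu(A_0\setminus[0,\iota)))/\iota$. For finitely many $m$ and tolerances enlarged by $\epsilon$, let $Q\to\infty$. Then remove both restrictions as in part 1. In the fresh-bit environment we obtain

$$\mathbb P_q\big(|\tilde q_m-q|\le Mb_{mH}/\iota\text{ for all }m\big)\ge0.9\qquad\text{for every }q\in[1/4,3/4].$$

There $\tilde q_m$ depends on at most $m$ Bernoulli$(q)$ variables and independent randomness. Since $Mb_{mH}/\iota=o(\varphi_m)$, this contradicts Lemma 5. ∎

## B Background: Cited Results

**(B1) Dudley's inequality** (Vershynin, 2018, Theorem 8.1.3, with the Euclidean covering bound). Let $(X_t)$ be a centered continuous process indexed by a subset of a ball of radius $2$ in $\mathbb R^l$. If each increment $X_t-X_{t'}$ has sub-Gaussian norm at most $M\|t-t'\|$, then $\mathbb E\sup_tX_t\le cM\sqrt l$.

**(B2) Concentration of suprema** (Klein and Rio, 2005, Theorem 1.1). Let $X_1,\dots,X_n$ be independent centered processes on a countable index set, bounded in modulus by $b$. They need not be identically distributed. Put $Z=\sup_t\sum_iX_i(t)$ and $V=\sup_t\sum_i\mathbb EX_i(t)^2$. For $y>0$,

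$$\mathbb P(Z\ge\mathbb EZ+y)\le\exp\Big(-\frac{y^2}{2V+4b\,\mathbb EZ+3by}\Big).$$

Consequently, $Z\le2\mathbb EZ+\sqrt{2V\lambda}+4b\lambda$ with probability at least $1-e^{-\lambda}$.

**(B3) Łojasiewicz inequality** (Bolte et al., 2007, Theorem 3.1, applied to $-J$ plus the convex indicator of $\Theta$). Let $\Theta$ be a polytope or a closed ball, and suppose $J$ extends analytically near each point of $\Theta$. For each maximizer $\theta^*$ there are $M<\infty$ and $b>1$ such that $J^*-J(\theta)\le Mg(\theta)^b$ for all $\theta\in\Theta$ near $\theta^*$.
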